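# When can the weighted average of Hotelling's and Dempster's statistics be asymptotically worse than both?

Claude

*Autonomous unpublished manuscript*

*Hyodo and Nishiyama (2014) averaged Hotelling's $T^2$ statistic with Dempster's statistic. Assuming that six spectral moments of the covariance matrix converge, they showed that the resulting test never has the lowest local asymptotic power of the three. We determine how far this guarantee extends. The data are normal, $p$ and $N-p$ tend to infinity, the mean and covariance are arbitrary, the standardized weight is fixed, and each test is calibrated to asymptotic size $\alpha$. For $\alpha\le0.05$ we prove that if both component tests have limiting power at least $\beta\ge1/2$, then so does the average. The value $1/2$ cannot be lowered. For every $\alpha<\beta<1/2$ and every weight, we give an example, with one large eigenvalue and a small limit of $p/N$, in which the average is strictly the worst test. For $\alpha\le0.05$ and $\alpha<\beta<1/2$, its limiting power is still at least $\Phi(\sqrt2\,\Phi^{-1}(\beta))$. As $\alpha\to0$, the worst-case value converges to $\Phi(K\Phi^{-1}(\beta))$ for an explicit $K$, which equals $(1+\sqrt3)/\sqrt6$ for the weight of Hyodo and Nishiyama.*

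## 1. Introduction

Suppose that $x_1,\dots,x_N$ is a random sample from $\mathcal N_p(\mu,\Sigma)$, where $\Sigma$ is positive definite and $N>p$. The problem is to test
$$H_0:\mu=\mu_0\quad\text{vs.}\quad H_1:\mu\ne\mu_0 .$$
Write $n=N-1$ and $m=N-p$, and let $\bar x$ and $S$ be the sample mean and the unbiased sample covariance matrix. The statistics of Hotelling and of Dempster (1958) are
$$T^2=N(\bar x-\mu_0)'S^{-1}(\bar x-\mu_0),\qquad D_n=\frac{N\|\bar x-\mu_0\|^2}{\operatorname{tr}S}.$$
Bai and Saranadasa (1996) obtained their local powers when $p$ is proportional to $n$. Which test is better depends on the unknown direction of $\mu-\mu_0$. Hyodo and Nishiyama (2014) therefore considered
$$T(\rho)=\rho\sqrt n\Big(\frac{T^2}{n}-\frac pm\Big)+(1-\rho)\sqrt n\,(D_n-1)$$
under local alternatives and the assumptions

- (A1) $n,p\to\infty$ and $p/n\to c\in(0,1)$;
- (A2) $a_i=\operatorname{tr}\Sigma^i/p$ has a finite positive limit for $i=1,\dots,6$.

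They chose the weight that is best when the two tests have equal local power. Their Proposition 2.3 shows that this test is never the least powerful of the three. This guarantee is a main reason for using the average when one cannot tell which component to prefer.

Its proof rests on joint asymptotic normality, which fails once an eigenvalue of $\Sigma$ is comparable with $(\operatorname{tr}\Sigma^2)^{1/2}$, as in factor models. Much has since been learned about a single Dempster-type statistic in this situation; see Aoshima and Yata (2018) and Zhang et al. (2020). Wang and Xu (2022) found all its null limits under arbitrary covariance. Wang (2026) found its limits under local alternatives, and showed that they need not be shifts of the null limit. Wang (2027) obtained maximin power bounds for tests based on one quadratic form in spiked models with $p\gg n$. For combinations, Li et al. (2020) studied the maximum of several ridge-regularized Hotelling statistics under a bounded spectrum. We know of no result that compares a combination of Hotelling's and Dempster's tests with its components for unrestricted $\Sigma$.

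We give such a comparison, assuming only normality and

- (B) $\min(p,N-p)\to\infty$.

For correctly calibrated tests of level $\alpha\le0.05$, the guarantee holds asymptotically for all means and covariance matrices, provided that the weaker component has power at least $1/2$. It can fail at every power between $\alpha$ and $1/2$. We bound the loss in that range and find its exact worst-case value in the limit $\alpha\to0$. The positive result is not shared by all natural combinations: we show that the exactly calibrated minimum $p$-value test violates it at power $0.8$.

Section 2 states the results, Section 3 evaluates them numerically, and Section 4 concludes. Two distributional inequalities and all proofs are collected in the appendix.

## 2. Description of the calibrated averaging test and its power guarantee

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z=\Phi^{-1}(1-\alpha)$. We use the unbiased estimators
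$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{p(n+2)(n-1)}\Big\{\operatorname{tr}S^2-\frac{(\operatorname{tr}S)^2}{n}\Big\}.$$
With $\gamma=\{pm/(2N)\}^{1/2}$, define
$$U=\gamma\Big(\frac{mT^2}{np}-1\Big),\qquad V=\frac{(D_n-1)\operatorname{tr}S}{\sqrt{2p\hat a_2}},\qquad R_s=sU+V .$$
The weight $\hat\rho^*$ of Hyodo and Nishiyama satisfies $\hat\rho^*/(1-\hat\rho^*)=\hat a_2^{1/2}(1-p/n)^{3/2}/(\hat a_1p/n)$. Substitution shows that $T(\hat\rho^*)$ is a positive multiple of $R_{s_n}$, where $s_n^2=N(n-p)^3/(nm^3)\to1$. Replacing a fixed $s>0$ by a sequence $s_n\to s$ changes none of the limits below. Their statistic is thus the case $s=1$.

We first describe all possible limits. A *limit model* is a pair
$$U_\infty=\delta_1+\xi_1,\qquad V_\infty=\delta_2+\xi_2+\sum_{j\ge1}w_j\{(Z_j+\theta_j)^2-1\}.\tag{2.1}$$
The $Z_j$ are independent standard normal variables. The vector $(\xi_1,\xi_2)$ is centered normal and independent of them, with variances $1$ and $\sigma_0^2$ and covariance $r$. The parameters satisfy
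$$w_1\ge w_2\ge\dots\ge0,\quad \sigma_0^2+2\sum w_j^2=1,\quad \sum w_j\theta_j^2<\infty,\quad \delta_1,\delta_2\ge0,\quad 0\le r\le\sigma_0 .$$

**Lemma 2.1.** *Assume (B). Every sequence of parameters $(\mu,\Sigma)$ has a subsequence along which $p/N\to c\in[0,1]$ and the following hold.*

*(i) With $\mu$ replaced by $\mu_0$, the pair $(U,V)$ converges in distribution to a limit model with $\delta_1=\delta_2=\theta_j=0$ and $r\le\sigma_0\sqrt{1-c}$.*

*(ii) Under $\mu$, either $(U,V)$ converges to a limit model with the same $w_j$, $\sigma_0$ and $r$, or $R_s\to\infty$ in probability for every $s>0$.*

**(Proof)** Given in Appendix A.2.

The marginal limits of $V$ have the form found by Wang and Xu (2022, Corollary 1) and Wang (2026, Theorem 3.9). We also need the facts that Hotelling's statistic is asymptotically independent of the chi-squared terms and that $r\ge0$.

Without (A2), normal critical values need not give the correct size, and powers should be compared at equal size. Let $\beta_H$, $\beta_D$ and $\beta_s$ be the powers of the tests that reject when $U$, $V$ and $R_s$ exceed their true upper $\alpha$ points under $(\mu_0,\Sigma)$.

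These powers can be attained without knowing $\Sigma$. Let $\lambda_j(S)$ be the $j$th largest eigenvalue of $S$, and put
$$k=\lfloor p^{1/4}\rfloor,\qquad \hat w_j=\frac{\lambda_j(S)}{\sqrt{2p\hat a_2}},\qquad \hat r=\hat a_1\sqrt{\frac{m}{N\hat a_2}} .$$
Let $\hat q_s$ be the upper $\alpha$ point, given $S$, of
$$\Big\{s^2+2s\hat r+\Big(1-2\sum_{j\le k}\hat w_j^2\Big)_+\Big\}^{1/2}Z+\sum_{j\le k}\hat w_j(Z_j^2-1),\tag{2.2}$$
where $Z,Z_1,Z_2,\dots$ are independent standard normal variables, independent of the data.

**Lemma 2.2.** *Assume (B) and fix $s\ge0$. Uniformly in $(\mu,\Sigma)$, $\Pr(R_s>\hat q_s)-\beta_s\to0$, where $\beta_0=\beta_D$. In particular, the size tends to $\alpha$ uniformly in $\Sigma$.*

**(Proof)** Given in Appendix A.3.

For $\alpha<\beta<1$ and $s>0$, define the guaranteed power
$$g_s(\alpha,\beta)=\inf\ \liminf\beta_s .$$
The infimum is over all sequences $(N,p,\mu,\Sigma)$ that satisfy (B) and
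$$\liminf\min(\beta_H,\beta_D)\ge\beta.\tag{2.3}$$
The guarantee of Hyodo and Nishiyama extends to all covariance matrices at power $\beta$ precisely when $g_s(\alpha,\beta)\ge\beta$.

**Proposition 2.1.** *Let $0<\alpha\le0.05$, $\alpha<\beta<1$ and $s>0$.*

*(i) If $\beta\ge1/2$, then $g_s(\alpha,\beta)=\beta$. Moreover, $\liminf\beta_s>\beta$ along every sequence satisfying (A1) and (2.3).*

*(ii) If $\beta<1/2$, then $g_s(\alpha,\beta)\ge\Phi(\sqrt2\,\Phi^{-1}(\beta))$.*

**(Proof)** Given in Appendix A.4.

To show that $1/2$ cannot be lowered, we use the family
$$\Sigma=\operatorname{diag}(\ell\sqrt p,1,\dots,1,1/p),\qquad \sqrt N\,\Sigma^{-1/2}(\mu-\mu_0)=\big(\theta,0,\dots,0,\sqrt{\delta_1p/\gamma}\big)',\tag{2.4}$$
with $\ell>0$, $\theta$ and $\delta_1\ge0$ fixed. We call a sequence *tied at $\beta$* if $\beta_H\to\beta$ and $\beta_D\to\beta$. Ties are the situation for which $\hat\rho^*$ was designed.

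**Proposition 2.2.** *Fix $s>0$.*

*(i) Let $0<\alpha<\beta<1/2$. For every sufficiently small $c>0$, there is a sequence (2.4) with $p/n\to c$ that is tied at $\beta$ and has $\lim\beta_s<\beta$.*

*(ii) Let $c\in(0,1)$ and $\varepsilon>0$. For every sufficiently small $\alpha$, there is a sequence (2.4) with $p/n\to c$ that is tied at some $\beta\in(\alpha,1/2)$ and has $\lim\beta_s<\varepsilon\beta$.*

**(Proof)** Given in Appendix A.5.

The proof of (i) also applies when $V$ and $R_s$ are given the normal critical values used by Hyodo and Nishiyama. The failure is therefore not caused by recalibration.

The example also shows how far (A2) can be relaxed if the guarantee is wanted at every power. Suppose that $a_2$ is bounded away from zero and that $\operatorname{tr}\Sigma^t/p$ is bounded for one real $t>2$. Then every $w_j$ in Lemma 2.1 vanishes, and the limiting power of the average is
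$$\Phi\Big(\frac{s\delta_1+\delta_2}{\sqrt{s^2+2sr+1}}-z\Big)\ \ge\ \Phi(\min(\delta_1,\delta_2)-z).$$
In (2.4), however, $a_1\to1$ and $a_2\to1+\ell^2$. So the order six in (A2) can be reduced to any order above two, but not to two.

The last proposition gives the exact loss at small significance levels. The limit $\alpha\to0$ is taken after the limit (B).

**Proposition 2.3.** *For every $s>0$ and $0<\beta<1/2$,*
$$\lim_{\alpha\to0}g_s(\alpha,\beta)=\Phi\big(K_s\Phi^{-1}(\beta)\big),\qquad K_s=\frac{s+\sqrt3}{\sqrt{s^2+2s+3}}.$$

**(Proof)** Given in Appendix A.6.

Here $1<K_s\le(3-\sqrt3)^{1/2}$ and $K_1=(1+\sqrt3)/\sqrt6$. The examples that approach the bound have $p/N\to0$.

The mechanism is as follows. A signal along a leading eigenvector increases the variance of $V$ as well as its mean. When the power is below $1/2$, the extra variance helps Dempster's test, and averaging dilutes this benefit. The constant $\sqrt3$ arises because, for small $\alpha$, an eigenvalue too weak to affect the critical value can at most triple the variance.

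## 3. Numerical results

The numbers in this section are values of limiting formulas; no simulation is involved. Table 1 evaluates Propositions 2.1 and 2.3 at $s=1$.

**Table 1.** Guaranteed limiting power of the average when both components have limiting power at least $\beta$

| $\beta$ | 0.10 | 0.20 | 0.30 | 0.40 | $\ge0.50$ |
|---|---|---|---|---|---|
| Lower bound for every $\alpha\le0.05$ | 0.035 | 0.117 | 0.229 | 0.360 | $\beta$ |
| Exact value as $\alpha\to0$ | 0.076 | 0.174 | 0.279 | 0.389 | $\beta$ |

The difference $\Phi(b)-\Phi(\sqrt2b)$ is largest at $b=-\sqrt{\log2}$. Hence, for $\alpha\le0.05$, the limiting power of the average is never as much as $0.084$ below that of the weaker component.

For comparison, consider the test based on the smaller of the two $p$-values, at $\alpha=0.05$. Let $u=3.8415\ldots$ be the upper $5\%$ point of $\chi_1^2$. Under (A1), take
$$\Sigma=\operatorname{diag}(p,p^{3/4},1,\dots,1),\qquad \sqrt N\,\Sigma^{-1/2}(\mu-\mu_0)=\big(0,\sqrt u\,p^{1/8},\sqrt{\delta_1p/\gamma},0,\dots,0\big)'.$$
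By the formulas of Appendix A.2, $V_\infty=(Z_1^2-1+u)/\sqrt2$, independently of $U_\infty$. Thus $\beta_D\to1$.

To have limiting size exactly $0.05$, the minimum $p$-value test runs each component at level $1-\sqrt{0.95}$. The corresponding normal and $\chi^2_1$ points are $1.954$ and $5.002$, so its limiting power is approximately
$$1-\Pr(\chi_1^2\le5.002-u)\,\Phi(1.954-\delta_1).$$
When Hotelling's test has power $0.80$, $0.90$ and $0.95$, this equals $0.786$, $0.881$ and $0.935$. In each case the minimum $p$-value test is worse than both of its components. By Proposition 2.1, every average $R_s$ with $s>0$ is strictly better than Hotelling's test in these same cases.

## 4. Conclusion

Consider normal data under (B), with tests calibrated to a level $\alpha\le0.05$. The weighted average is asymptotically no worse than its weaker component whenever that component has power at least $1/2$. No condition on the mean or the covariance matrix is needed. Thus the guarantee of Hyodo and Nishiyama remains valid under strong factors, at the powers for which studies are usually designed. At every power between $\alpha$ and $1/2$, it fails for every fixed weight.

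Two questions are left open. The restriction $\alpha\le0.05$ comes from Lemma A.2, and we do not claim that it is optimal. For $\beta<1/2$ and fixed $\alpha$, we have bounded $g_s(\alpha,\beta)$ but have not found its exact value.

## Appendix A.

### A.1. Two preliminary inequalities

We use the following published results.

- **(F1)** (Ehrhard, 1983.) Let $\mathcal G$ be the standard Gaussian measure on a Euclidean space. For convex sets $A,B$ of positive measure and $0<t<1$,
$$\Phi^{-1}\{\mathcal G(tA+(1-t)B)\}\ge t\,\Phi^{-1}\{\mathcal G(A)\}+(1-t)\Phi^{-1}\{\mathcal G(B)\}.$$
- **(F2)** (Yamazato, 1978.) Every self-decomposable distribution is unimodal. This class contains the normal and gamma laws, and is closed under affine maps, convolution and weak limits.
- **(F3)** (Johnson and Rogers, 1951.) The mean and a mode of a unimodal distribution differ by at most $\sqrt3$ standard deviations.
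- **(F4)** (Koltchinskii and Lounici, 2017.) In operator norm, $\mathrm E\|S-\Sigma\|\le C\{(\|\Sigma\|\operatorname{tr}\Sigma/n)^{1/2}+\operatorname{tr}\Sigma/n\}$ for an absolute constant $C$.

Throughout, $Z$ and $Z'$ are standard normal and independent of everything else. The first lemma controls the law under the alternative. Taking a tangent line after applying (F1) is a known device; see, for example, Paouris and Valettas (2018).

**Lemma A.1.** *The distribution function $F$ of $V_\infty$ is continuous, and strictly increasing on $\{F>0\}$. If $\Pr(V_\infty>x_0)=\Phi(b)$ with $b\in\mathbb R$, then there is a positive $\kappa\ge\sigma_0$ such that $V_\infty$ is stochastically at least as large as $x_0+\kappa(Z+b)$.*

**(Proof)** Either $\sigma_0>0$ or $w_1>0$. So $V_\infty$ has an independent summand with a density that is positive exactly on the line or on a right half-line. This gives the first assertion, and also $F<1$.

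If the series in (2.1) is truncated, $V_\infty$ becomes a convex function of a finite Gaussian vector. Apply (F1) to its sublevel sets and let the truncation tend to infinity. It follows that $u=\Phi^{-1}\circ F$ is concave on the open interval $\{F>0\}$. Since $u$ is strictly increasing, it has a supporting line at $x_0$ with some positive slope $1/\kappa$. Hence $F(x)\le\Phi\{-b+(x-x_0)/\kappa\}$ for all $x$, which is the stochastic ordering.

If $\sigma_0>0$, write $F(x)=\mathrm E\Phi(Y)$ with $Y=\{x-(V_\infty-\xi_2)\}/\sigma_0$. The function $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $\sigma_0F'(x)=\mathrm E\phi(Y)\le\phi(u(x))$. Thus $u'\le1/\sigma_0$ and $\kappa\ge\sigma_0$. $\square$

The second lemma controls the critical values. For a nonincreasing, nonnegative, square-summable sequence $(w_j)$, put
$$W=\sum_jw_j(Z_j^2-1),$$
and let $q(\sigma)$ be the upper $\alpha$ point of $\sigma Z+W$. If $W=0$, then $q(\sigma)=\sigma z$.

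For $\lambda\ge0$ with $2\lambda w_1<1$, tilting the law of $\sigma Z+W$ by $e^{\lambda x}$ gives the law of
$$\sigma Z+\lambda\sigma^2+\sum_j\Big(\frac{w_jZ_j^2}{1-2\lambda w_j}-w_j\Big).\tag{A.1}$$
This follows from the moment generating function. The law (A.1) is unimodal by (F2).

**Lemma A.2.** *Let $w_1>0$. Then $q$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. For every $\sigma>0$:*

*(a) $q'(\sigma)\le\sigma/(2w_1)+0.6$;*

*(b) $q'(\sigma)<z$ if $\alpha\le0.05$.*

**(Proof)** Continuity follows from weak continuity of the law and uniqueness of the quantile. Let $f$ be the density of $\sigma Z+W$, and put $Y=\{q(\sigma)-W\}/\sigma$. Implicit differentiation of $\mathrm E\Phi(Y)=\Phi(z)$ gives
$$q'(\sigma)=\frac{\mathrm E\,Y\phi(Y)}{\mathrm E\,\phi(Y)}=-\sigma\frac{f'(q(\sigma))}{f(q(\sigma))}.\tag{A.2}$$
Replacing $(\sigma,W)$ by $(1,W/\sigma)$ leaves $Y$ unchanged, so we may take $\sigma=1$.

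(a) Put $a=1/(2w_1)$ and $h(x)=\int_0^\infty y^{-1/2}\phi(x-y)\,dy$. By completing the square, the density of $Z+w_1Z_1^2$ is proportional to $e^{-ax}h(x-a)$. An inequality $-f'\le Cf$ is preserved by convolution. It is therefore enough to show that $\zeta=-h'/h$ is less than $0.6$ everywhere.

Let $\mathrm E_x$ refer to the density proportional to $y^{-1/2}e^{xy-y^2/2}$ on $y>0$. Then
$$\zeta(x)=x-\mathrm E_xy<x,\qquad \zeta'(x)=1-\operatorname{Var}_xy\le1,\qquad \zeta(0)=-\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}<-0.47 .$$
Hence $\zeta<0$ on $(-\infty,0.47]$. Integrating the derivative of $y^{1/2}\phi(x-y)$ over $y>0$ gives $h''+xh'+h/2=0$, that is,
$$\zeta'=\tfrac12-\zeta\,(x-\zeta).$$
In particular, $\zeta'\le1/2$ wherever $\zeta\ge0$. If $\zeta$ first reached $0.6$ at $x_1$, we would have $x_1\ge0.47+1.2$. But $\zeta'(x_1)\ge0$ requires $x_1\le0.6+0.5/0.6<1.44$. This is a contradiction.

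(b) We have $z>1.64$. If $2w_1\ge1$, part (a) gives $q'(1)\le1.6$. So suppose that $2w_1<1$.

Let $f_Y$ be the density of $Y$. By (A.1) for $W$ alone with $\lambda=1$, the function $L(y)=e^{-y}f_Y(y)$ has a unimodal version. Let $y_0$ be a mode. By (A.2), $q'(1)$ is the mean of the density proportional to $\phi(y-1)L(y)$.

*Case $y_0\le0.7$.* Here $L$ is nonincreasing on $(0.7,\infty)$. Restricting a density to this interval cannot decrease its mean, and neither can removing a nonincreasing factor. Therefore
$$q'(1)\le\mathrm E(Z+1\mid Z+1>0.7)=1+\frac{\phi(0.3)}{\Phi(0.3)}<1.62<z .$$

*Case $y_0>0.7$.* Define $\psi(y)=\Phi(z)-\Phi(y)+(y-z)\phi(y)$. Since $\mathrm E\Phi(Y)=\Phi(z)$,
$$\mathrm E\psi(Y)=\{q'(1)-z\}\,\mathrm E\phi(Y).$$
We have $\psi'(y)=y(z-y)\phi(y)$, $\psi(z)=0$ and $\psi(-\infty)>0$. So there is $y_1<0$ such that $\psi>0$ on $(-\infty,y_1)$, while $\psi<0$ on $(y_1,\infty)$ except at $z$.

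Now $L$ is nondecreasing on $(-\infty,0.7]$. Also $\Pr(Y>0.7)>0$, because $\mathrm E\Phi(Y)>\Phi(0.7)$. Hence
$$\mathrm E\psi(Y)<\int_{-\infty}^{0.7}\psi(y)e^yL(y)\,dy\le L(y_1)I(z),$$
where
$$I(z)=\int_{-\infty}^{0.7}\psi(y)e^y\,dy=e^{0.7}\{\Phi(z)-\Phi(0.7)\}+e^{1/2}\{(2-z)\Phi(-0.3)-\phi(0.3)\}.$$
At $z=1.64$ the two terms are $0.3855\ldots$ and $-0.4020\ldots$, so $I(1.64)<0$. For $z\ge1.64$,
$$I'(z)=e^{0.7}\phi(z)-e^{1/2}\Phi(-0.3)<0.21-0.62<0.$$
Thus $\mathrm E\psi(Y)<0$, and $q'(1)<z$. $\square$

### A.2. Proof of Lemma 2.1

By rotation invariance, take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Let $Z_j$ and $\theta_{nj}$ be the coordinates of $\sqrt N\Sigma^{-1/2}(\bar x-\mu)$ and $\sqrt N\Sigma^{-1/2}(\mu-\mu_0)$. Put
$$w_{nj}=\frac{\lambda_j}{\sqrt{2\operatorname{tr}\Sigma^2}},\qquad \delta_{1n}=\frac\gamma p\sum_j\theta_{nj}^2,\qquad M_n=\sum_jw_{nj}\theta_{nj}^2 .$$

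As in Hyodo and Nishiyama (2014), we use the classical representation $T^2/n=\sum_j(Z_j+\theta_{nj})^2/\chi$, where $\chi\sim\chi_m^2$ is independent of the $Z_j$. It gives
$$U=\frac m\chi\Big\{\delta_{1n}+\frac\gamma p\sum_j(Z_j^2-1)-\frac\gamma m(\chi-m)+\frac{2\gamma}p\sum_j\theta_{nj}Z_j\Big\}.\tag{A.3}$$
Here $m/\chi\to1$ in probability, $\gamma/p\le(2p)^{-1/2}$ and $\gamma/m\le(2m)^{-1/2}$. The two middle terms in braces have total variance $1$. The last has variance $4\gamma\delta_{1n}/p$.

Write $nS=\sum_{i\le n}y_iy_i'$ with independent $y_i\sim\mathcal N_p(0,\Sigma)$. By completeness and sufficiency, $p\hat a_2$ is the minimum variance unbiased estimator of $\operatorname{tr}\Sigma^2$ based on the $y_i$. Compare it with the average of the variables $(y_{2i-1}'y_{2i})^2$. Since $\mathrm E(y_1'y_2)^4\le9(\operatorname{tr}\Sigma^2)^2$, we get
$$\operatorname{Var}(\hat a_2/a_2)\le8/\lfloor n/2\rfloor .\tag{A.4}$$
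Also $\operatorname{Var}(\operatorname{tr}S)=2\operatorname{tr}\Sigma^2/n$. Hence
$$V=\{1+o_p(1)\}\Big\{M_n+\sum_jw_{nj}(Z_j^2-1+2\theta_{nj}Z_j)+o_p(1)\Big\}.\tag{A.5}$$
The sum is centered and has variance at most $1+3M_n$.

Pass to a subsequence on which $p/N\to c$, $w_{nj}\to w_j$ for each $j$, and $\delta_{1n}\to\delta_1$ and $M_n\to M$ in $[0,\infty]$. By (A.3) and (A.5), $U$ and $V$ are bounded below in probability. Moreover, $U\to\infty$ if $\delta_1=\infty$, and $V\to\infty$ if $M=\infty$. In either case $R_s\to\infty$.

Now suppose that both limits are finite. We may assume that $\theta_{nj}\to\theta_j$ whenever $w_j>0$. When $w_j=0$, put $\theta_j=0$ and note that $w_{nj}^2\theta_{nj}^2\le w_{nj}M_n\to0$. Choose $J\to\infty$, with $J\le p^{1/4}$, so slowly that
$$\sum_{j\le J}\{(w_{nj}-w_j)^2+(w_{nj}\theta_{nj}-w_j\theta_j)^2\}\to0.$$
The terms $j\le J$ in (A.5) then converge in distribution to $\sum_jw_j(Z_j^2-1+2\theta_jZ_j)$. The same indices contribute $o_p(1)$ to the random sums in (A.3). For $j>J$ we have $w_{nj}\le(2J)^{-1/2}$, so the remaining linear terms in (A.5) have variance at most $4M_n(2J)^{-1/2}\to0$.

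What is left is the pair
$$\xi_{1n}=\frac\gamma p\sum_{j>J}(Z_j^2-1)-\frac\gamma m(\chi-m),\qquad \xi_{2n}=\sum_{j>J}w_{nj}(Z_j^2-1),$$
which is independent of $Z_1,\dots,Z_J$. Its variances tend to $1$ and $\sigma_0^2=1-2\sum w_j^2$. By the Cauchy–Schwarz inequality, its covariance satisfies
$$0\le\frac{2\gamma}p\sum_{j>J}w_{nj}\le\Big(\frac mN\operatorname{Var}\xi_{2n}\Big)^{1/2}.$$
Take a further subsequence on which the covariance tends to $r$. All coefficients tend to zero uniformly, so Lyapunov's theorem gives a bivariate normal limit. This yields (2.1) with $\delta_2=M-\sum w_j\theta_j^2$, which is nonnegative by Fatou's lemma. Taking $\theta_{nj}=0$ proves (i). $\square$

The marginal convergence of $V$ used only $M<\infty$. For the family (2.4), the formulas above give
$$w_1=w=\frac{\ell}{\sqrt{2(1+\ell^2)}},\quad w_2=0,\quad \sigma_0^2=1-2w^2,\quad \theta_1=\theta,\quad \delta_2=0,\quad r=\sigma_0\sqrt{1-c},\tag{A.6}$$
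with $\delta_1$ as in (2.4). Every $w\in(0,1/\sqrt2)$ occurs.

For a limit model, put
$$\tau^2=s^2+2sr,\qquad \sigma_1^2=\sigma_0^2+\tau^2=\operatorname{Var}(s\xi_1+\xi_2).$$
The null limits have unique upper $\alpha$ points, and all the limit laws are continuous. So the critical values of $U$, $V$ and $R_s$ converge to $z$, $q(\sigma_0)$ and $q(\sigma_1)$. The powers converge to
$$B_H=\Phi(\delta_1-z),\quad B_D=\Pr\{V_\infty>q(\sigma_0)\},\quad B_s=\Pr\{V_\infty+\tau Z+s\delta_1>q(\sigma_1)\}.\tag{A.7}$$

### A.3. Proof of Lemma 2.2

It suffices to work along the subsequences of Appendix A.2. Since $\operatorname{tr}\Sigma\le(n\operatorname{tr}\Sigma^2)^{1/2}$, (F4) gives $\|S-\Sigma\|=O_p\{n^{-1/4}(\operatorname{tr}\Sigma^2)^{1/2}\}$. Weyl's inequality and (A.4) then give
$$\sum_{j\le k}(\hat w_j-w_{nj})^2=O_p(kn^{-1/2})=o_p(1).$$
Also $\hat r=(2\gamma/p)\sum_jw_{nj}+o_p(1)$. The indices $j\le J$ contribute at most $(J/p)^{1/2}$ to this expression, so $\hat r\to r$ in probability.

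In (2.2), the terms $j\le J$ therefore converge to $W$. The terms $J<j\le k$, together with the normal term, converge to $\mathcal N(0,\sigma_1^2)$. Hence $\hat q_s\to q(\sigma_1)$ in probability, and the true critical value has the same limit. Since $R_s$ either has a continuous limit law or tends to infinity, the result follows. $\square$

### A.4. Proof of Proposition 2.1

Take a sequence satisfying (B) and (2.3). Apply Lemma 2.1 to a subsequence attaining $\liminf\beta_s$. If $R_s\to\infty$, the power tends to one. Otherwise we have a limit model with $B_H,B_D\ge\beta$.

Put $b=\Phi^{-1}(\beta)$. We first reduce to a tie. Lower $\delta_1$ to $z+b>0$, and multiply $\delta_2$ and all the $\theta_j$ by a common factor in $[0,1]$. The value $B_D$ is continuous in this factor and equals $\alpha$ at zero, so some factor gives $B_D=\beta$. Neither change increases $B_s$, because a noncentral chi-squared variable is stochastically increasing in its noncentrality. We may thus assume that
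$$\delta_1=z+b,\qquad \Pr\{V_\infty>q(\sigma_0)\}=\Phi(b).\tag{A.8}$$

Define
$$d=q(\sigma_0)+sz-q(\sigma_1)=z(\sigma_0+s-\sigma_1)+\int_{\sigma_0}^{\sigma_1}\{z-q'(\sigma)\}\,d\sigma.\tag{A.9}$$
The first term on the right is nonnegative because $r\le\sigma_0$. The integrand is nonnegative by Lemma A.2(b), and is zero if $W=0$. So $d\ge0$.

Apply Lemma A.1 with $x_0=q(\sigma_0)$. By (A.7),
$$B_s\ge\Pr\{q(\sigma_0)+\kappa(Z'+b)+\tau Z+s(z+b)>q(\sigma_1)\}=\Phi\Big(\frac{d+b(\kappa+s)}{\sqrt{\kappa^2+\tau^2}}\Big).\tag{A.10}$$
Since $0\le r\le\sigma_0\le\kappa$, we have $\kappa^2+s^2\le\kappa^2+\tau^2\le(\kappa+s)^2$. Therefore
$$1\le\frac{\kappa+s}{\sqrt{\kappa^2+\tau^2}}\le\sqrt2 .$$
It follows that $B_s\ge\Phi(b)$ for $b\ge0$, and $B_s\ge\Phi(\sqrt2b)$ for $b<0$.

Suppose that $c>0$. If $W\ne0$, the integral in (A.9) is positive. If $W=0$, then $\sigma_0=1$ and $r<1$, so the first term is positive. In both cases $d>0$, which gives the strict inequality in (i).

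Finally, take $\Sigma=I_p$, $p/N\to0$ and $N\|\mu-\mu_0\|^2/\sqrt{2p}\to z+b$. Then $r=\sigma_0=1$ and $U_\infty=V_\infty$, so all three powers tend to $\beta$. Hence $g_s(\alpha,\beta)\le\beta$. $\square$

### A.5. Proof of Proposition 2.2

We work with the limit models (A.6).

(i) Here $-z<b=\Phi^{-1}(\beta)<0$. First take $c=0$, so that $\sigma_1=\sigma_0+s$. Put $\delta_1=z+b$ and $\theta^2=M/w$, and let $w\to0$ with $M$ bounded. Then $V_\infty=M+\xi_2+X$, where
$$X=2\sqrt{wM}\,Z_1+w(Z_1^2-1),\qquad \mathrm EX=0,\quad \mathrm EX^2=4wM+2w^2,\quad \mathrm E|X|^3=O(w^{3/2}).$$
A Taylor expansion of $\mathrm E\Phi\{(x+X)/\sigma\}$ gives
$$\Phi^{-1}\{\Pr(x+\sigma Z+X>0)\}=\frac x\sigma\Big(1-\frac{2wM}{\sigma^2}\Big)+O(w^{3/2}).\tag{A.11}$$
This is uniform for bounded $x$ and $M$, and for $\sigma$ in compact subsets of $(0,\infty)$. Since $\sigma_0=1+O(w^2)$, the case $M=0$ shows that
$$q(\sigma_0)=z+O(w^{3/2}),\qquad q(\sigma_1)=(1+s)z+O(w^{3/2}).\tag{A.12}$$

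For small $w$, continuity gives an $M\in(0,z+1)$ with $B_D=\beta$. By (A.11),
$$M-z=b(1+2wM)+O(w^{3/2}),$$
so $M=z+b+O(w)$. Now apply (A.11) with $\sigma=\sigma_1$ and
$$x=M+s\delta_1-q(\sigma_1)=b(1+s+2wM)+O(w^{3/2}).$$
We obtain
$$\Phi^{-1}(B_s)=b+\frac{2s\,b(z+b)}{(1+s)^2}\,w+O(w^{3/2}).$$
This is less than $b$ for small $w$. Fix such a $w$. The values $B_H$ and $B_D$ do not depend on $c$, and $B_s$ is continuous in $c$. So $B_s<\beta$ for all small $c>0$.

At $c=0$, the normal critical values $z$ and $z(s^2+2sr+1)^{1/2}$ also satisfy (A.12). The same argument therefore applies to them.

(ii) Fix a small $x\in(0,1)$ and put $a=x^3/2$. Take $w=1/(2z)$ and $\theta=az$, and let $z\to\infty$. Then
$$\sigma_0\to1,\qquad \sigma_1\to\sigma_*=(1+s^2+2s\sqrt{1-c})^{1/2}>\max(1,s).$$
With $y=(Z,Z_1)/z$,
$$\{\sigma Z+w(Z_1+\theta)^2\}/z=\sigma y_1+(y_2+a)^2/2 .$$
Let $\Delta(\sigma,a,t)$ be the distance from the origin to the set $\{y:\sigma y_1+(y_2+a)^2/2\ge t\}$. This set has probability
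$$\exp\{-z^2\Delta(\sigma,a,t)^2/2+o(z^2)\}.\tag{A.13}$$
The upper bound follows from $\Pr(\|y\|\ge u)=e^{-z^2u^2/2}$. The lower bound follows by integrating over a small disc in the interior of the set, near a closest point. Both remain valid when $\sigma$ and $t$ are replaced by convergent sequences, because the maximum of the defining function on $\|y\|\le u$ is jointly continuous in $(\sigma,u)$ and strictly increasing in $u$.

We use the elementary inequality
$$y_1+y_2^2/2\le u\qquad(\|y\|\le u\le1).\tag{A.14}$$
It gives $\Delta(\sigma,0,\sigma)=1$ for $\sigma\ge1$. Since $\log\alpha\sim-z^2/2$, it follows that $q(\sigma_0)/z\to1$ and $q(\sigma_1)/z\to\sigma_*$.

Thus $B_D$ is given by (A.13) with distance $\Delta_D=\Delta(1,a,1)>0$. The point $(1-x^2/2)(1,x)$ belongs to the corresponding set, and its squared norm is $1-3x^4/4+x^6/4\le1-x^4/2$. Hence $\eta=1-\Delta_D\ge x^4/4$. In particular, $\alpha<B_D<1/2$ for large $z$.

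Put $\beta=B_D$ and $\delta_1=z+\Phi^{-1}(\beta)$. The two tests are then tied, and $\delta_1/z\to\eta$. So $B_s$ is given by (A.13) with distance $\Delta_s=\Delta(\sigma_*,a,\sigma_*-s\eta)$. Combining (A.14) with
$$(y_2+a)^2\le\sigma_*y_2^2+\frac{\sigma_*a^2}{\sigma_*-1}$$
gives $\Delta_s\ge1-s\eta/\sigma_*-a^2/\{2(\sigma_*-1)\}$. Therefore
$$\Delta_s-\Delta_D\ge\Big(1-\frac s{\sigma_*}\Big)\frac{x^4}4-\frac{x^6}{8(\sigma_*-1)}>0$$
for small $x$. By (A.13), $B_s/\beta\to0$. $\square$

### A.6. Proof of Proposition 2.3

Throughout, $b=\Phi^{-1}(\beta)<0$ is fixed and $z\to\infty$.

**Upper bound.** Use (A.6) with $c=0$ and $w=\omega/(2z)$, where $0<\omega<1$ is fixed. We claim that $q(\sigma)=\sigma z+o(1)$ for $\sigma\in\{\sigma_0,\sigma_0+s\}$.

Since $W\ge-w$, we have $q(\sigma)\ge\sigma z-w$. For the other direction, put $H=\phi(z)/\alpha\sim z$. Log-concavity of the normal tail gives $1-\Phi(z+y)\le\alpha e^{-Hy}$ for all real $y$. Hence, for fixed $x>0$,
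$$\Pr(\sigma Z+wZ_1^2>\sigma z+x)\le\alpha e^{-Hx/\sigma}(1-2Hw/\sigma)^{-1/2}=o(\alpha).$$
This proves the claim.

Let $\nu=(1+2\omega)^{1/2}$ and $b'>b$. Take $\delta_1=z+b$ and $w\theta^2=z+b'\nu$. Then $4w^2\theta^2\to2\omega$, so $V_\infty-z$ converges to $\mathcal N(b'\nu,\nu^2)$. Thus $B_H=\beta$ and $B_D\to\Phi(b')>\beta$, while
$$B_s\to\Phi\Big(\frac{sb+b'\nu}{\sqrt{(1+s)^2+2\omega}}\Big).$$
Letting $b'\downarrow b$ and $\omega\uparrow1$ gives $\limsup_{\alpha\to0}g_s(\alpha,\beta)\le\Phi(K_sb)$.

**Lower bound.** By the reduction in Appendix A.4, it suffices to show that $\liminf B_s\ge\Phi(K_sb)$ for every sequence of limit models satisfying (A.8) with $z\to\infty$. We may pass to subsequences freely.

If $d\ge s|b|$, then (A.10) gives $B_s\ge\Phi(b)\ge\Phi(K_sb)$. So assume that $d$ is bounded and that $\sigma_0\to\bar\sigma$. Both terms in (A.9) are nonnegative, and hence
$$\sigma_1=\sigma_0+s+o(1),\qquad \int_{\sigma_0}^{\sigma_1}\{z-q'(\sigma)\}\,d\sigma=O(1).\tag{A.15}$$

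*Step 1: $\limsup2w_1z\le\bar\sigma$.* Otherwise $2w_1z\ge\bar\sigma+2\varepsilon$ along a subsequence, for some $0<\varepsilon<s$. Lemma A.2(a) then gives
$$q'(\sigma)\le z\,\frac{\bar\sigma+\varepsilon}{\bar\sigma+2\varepsilon}+0.6\qquad(\sigma_0<\sigma\le\bar\sigma+\varepsilon).$$
The integrand in (A.15) is nonnegative, so the integral would tend to infinity.

*Step 2: $v=\operatorname{Var}W=1-\sigma_0^2\to0$.* We may assume that $W\ne0$. By (A.15), there is a $\sigma\in[\sigma_0+s/3,\sigma_0+2s/3]$ with $q'(\sigma)=z+O(1)$. Put $\lambda=q'(\sigma)/\sigma-1$. Step 1 gives $\limsup2\lambda w_1<1$. The cumulant generating function $\Lambda$ of $\sigma Z+W$ therefore satisfies
$$\sigma^2+v\le\Lambda''(t)=\sigma^2+\sum_j\frac{2w_j^2}{(1-2tw_j)^2}=O(1)\qquad(0\le t\le\lambda).$$

By (A.2), the tilted density, which is proportional to $e^{\lambda x}f(x)$, has a negative derivative at $q(\sigma)$. It is unimodal by (A.1), so its mode is at most $q(\sigma)$. Its mean is $\Lambda'(\lambda)$ and its variance is $\Lambda''(\lambda)$. Thus (F3) gives $q(\sigma)\ge\Lambda'(\lambda)-O(1)$. Chernoff's bound now yields
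$$\log\alpha\le\Lambda(\lambda)-\lambda q(\sigma)\le-\int_0^\lambda t\Lambda''(t)\,dt+O(z)\le-\Big(1+\frac v{\sigma^2}\Big)\frac{z^2}2+O(z).$$
Since $\log\alpha\sim-z^2/2$ and $\sigma\le1+s$, we conclude that $v\to0$. In particular, $\bar\sigma=1$.

*Step 3: $\limsup q(\sigma_0)/z\le1$.* Fix $0<\omega<1$, and now let $\Lambda$ refer to $\sigma_0Z+W$. By Steps 1 and 2, $\Lambda''=1+o(1)$ uniformly on $[0,\omega z]$. Chernoff's bound gives
$$q(\sigma_0)\le\frac{\Lambda(\omega z)-\log\alpha}{\omega z}=\Big\{\frac{\omega+\omega^{-1}}2+o(1)\Big\}z .$$
Let $\omega\uparrow1$.

*Step 4: the variance under the alternative is at most $3+o(1)$.* Put
$$M=\delta_2+\sum w_j\theta_j^2,\qquad \nu^2=1+4\sum w_j^2\theta_j^2\le1+4w_1M .$$
We have $V_\infty=M+(\xi_2+2\sum w_j\theta_jZ_j)+W$. The term in parentheses is normal with variance $\nu^2+o(1)$, and $W\to0$ in probability by Step 2. So (A.8) implies that
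$$\{M-q(\sigma_0)\}/\nu\to b<0.$$
Hence $M<q(\sigma_0)$ eventually. Steps 1 and 3 then give $\limsup\nu^2\le3$.

In the same way, $sU_\infty+V_\infty$ differs by $o_p(1)$ from a normal variable with mean $s(z+b)+M$ and variance
$$\sigma_1^2+\nu^2-1=s^2+2s+\nu^2+o(1).$$
Its critical value is at most $q(\sigma_0)+sz$, because $d\ge0$. Therefore
$$B_s\ge\Phi\Big(\frac{b(s+\nu)}{\sqrt{s^2+2s+\nu^2}}\Big)+o(1).$$
The derivative of $(s+\nu)/\sqrt{s^2+2s+\nu^2}$ with respect to $\nu$ has the sign of $s(s+2-\nu)$. So its maximum on $[1,\sqrt3]$ is $K_s$. Since $b<0$, we obtain $\liminf B_s\ge\Phi(K_sb)$. $\square$
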